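\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,framed}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\conv}{conv}
\def\cO{\mathcal{O}}
\def\tO{\tilde{\mathcal{O}}}
\def\cX{\mathcal{X}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\reals{\mathbb{R}}
\def\norm#1{\|#1\|_\infty}

\title{\LARGE \bf Exact Formulations of Almost Linear Size for Bivariate Convex Regression on Real Designs of Subexponential Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares~(LS) estimator in convex regression~(CR) is defined by a quadratic program~(QP) with $N(N-1)$ constraints, where $N$ is the number of observations. We show that, with two regressors, the feasible region of this QP is exactly the projection of a polyhedron with at most $CN^{1+\delta}(\log 2\Delta)^C$ variables and constraints. Here $\delta>0$ is arbitrary, $C$ depends only on $\delta$, and the spread $\Delta$ is the ratio of the largest to the smallest nonzero area of a triangle of design points. The coordinates may be arbitrary real numbers, and the points need not be evenly distributed. Whenever $\Delta\leq\exp(N^{o(1)})$ the size is $N^{1+o(1)}$, and this exponent is optimal. Some constraints are dense, and we do not claim a bound on running time.
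\end{abstract}

\section{Introduction}
In \emph{convex regression}~(CR) one observes a noisy value $\bar y_a$ of an unknown convex function at each point $a$ of a design $\cX\subset\reals^n$ with $|\cX|=N$. The problem arises in estimating utility, production and value functions. The least squares~(LS) estimator is obtained from the quadratic program~(QP)
\begin{align}
\label{original}
\min_{y_a\in\reals,\ \xi_a\in\reals^n}\ &\sum_{a\in\cX}|y_a-\bar y_a|^2\\
\hbox{s.t.}\quad &y_b\geq f_a(b),\quad a\neq b\in\cX,\nonumber
\end{align}
where $f_a(x):=y_a+\xi_a^{\mathsf T}(x-a)$. We write $\cF(\cX)$ for its feasible region.

Much of the computational literature on CR is a response to the quadratic number of constraints in \eqref{original}. Aybat and Wang~\cite{AW} regularize the subgradients and distribute the work over blocks of observations, but their method still carries order $N^2$ multipliers. Constraint generation~\cite{BM,CM} works with subsets of the constraints that depend on the responses. Senapati and Blanchet~\cite{SB} keep only nearest-neighbor constraints in a bounded, Lipschitz and regularized version of \eqref{original}. For uniform samples with $n=2$, about $N^{14/9}$ of these preserve the statistical rate, and about $N^{11/6}$ recover the estimator with high probability if the truth is strongly convex. Mirebeau~\cite{Mir} proved that on a planar grid the cone of feasible vectors $y$ has order $N^2$ facets, and proposed adaptive subcones. These results leave open whether auxiliary variables allow a much smaller description that is exact and independent of the responses.

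The study of polygons suggests that the answer might depend on the arithmetic of the design. A regular $N$-gon is a projection of a polytope with $\cO(\log N)$ facets~\cite{BN}, whereas a generic $N$-gon needs at least $\sqrt{2N}$~\cite{FRT}. Samples from a density, the usual model in CR, are generic.

In this paper we show that for $n=2$ neither generic coordinates nor clustering prevents an almost linear formulation, as long as the spread of the design is at most $\exp(N^{o(1)})$. The main result is Theorem~\ref{main}. The argument has three parts.

First, among blocks of constraints whose segments cross one another, at most one can be nearly active. Such blocks can therefore share a single copy of a smaller formulation. Sharing inequalities between parts that have slack is an idea of Shitov~\cite{Shi} and of Kwan, Sauermann and Zhao~\cite{KSZ}, who used it for low-dimensional polytopes.

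Second, we cover \emph{all} constraints by few crossing families. The pairing of two ordered sets in reverse order comes from Aronov et al.~\cite{Aro}. Pach, Rubin and Tardos~\cite{PRT} used it recursively to find one large crossing family.

Third, blocks that share a copy have different real coefficients. Storing these separately would cancel the savings. We pack them into a single matrix along the induced matchings of a Ruzsa--Szemer\'edi graph~\cite{RS}.

\section{Methodology}
Let $\cX\subset\reals^2$ consist of $N$ distinct points, not all on a line. Its \emph{spread} $\Delta$ is the largest area of a triangle with vertices in $\cX$ divided by the smallest nonzero such area. A \emph{formulation} is a linear system, depending only on $\cX$, whose solution set projects onto $\cF(\cX)$. Its \emph{size} is the number of variables plus the number of constraints.

Fix $\delta\in(0,1)$. Choose an integer $H$ and $\gamma>0$ with $6\gamma+10/H\leq\delta/2$, and put
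$$\Gamma_k:=4\cdot14^k,\qquad G:=10^5\,\Gamma_H .$$
Let $\varepsilon$ be a sufficiently small multiple of $1/G$. In the proofs $C$ denotes an absolute constant that may change between occurrences. The notation $\cO$ hides factors depending only on $\delta$. The notation $\tO$ also hides powers of $\log(N\Delta)$ with exponents depending only on $\delta$. A positive number is \emph{moderate} if it lies between $(N\Delta)^{-\cO(1)}$ and $(N\Delta)^{\cO(1)}$. After rounding to powers of $2$ or of $1+\varepsilon$, moderate numbers take $\tO(1)$ values.

\subsection{Separability}
Map a largest triangle of $\cX$ affinely to a fixed triangle. Then $\cX$ lies in a fixed square, and its points are at least $1/(C\Delta)$ apart. For each relevant power of two $\rho$, take a grid of side $\varepsilon\rho/10$. A pair at distance in $[\rho,2\rho)$ determines an ordered pair of cells, and each cell occurs in $\cO(1)$ such pairs. Thus each point occurs in $\tO(1)$ pairs of cells.

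We treat one pair of cells at a time. Write points as $(t,v)$. After a similarity, the constraints to be imposed are $f_a(b)\leq y_b$ for design points
$$a\in[0,\varepsilon]\times[-1,1],\qquad b\in[1,1+\varepsilon]\times[-1,1].$$
Such a pair $e=(a,b)$ is an \emph{edge}. Let $h_e(x)$ be the vertical distance from $x$ to the line of $e$. For a design point $x$ in the two cells it is zero or moderate.

A \emph{block} $u=(A_u,B_u)$ consists of a nonempty set of left points and a nonempty set of right points. Its edges are $A_u\times B_u$, and its \emph{size} is $\max(|A_u|,|B_u|)$. Its \emph{width} $w_u$ is the maximum of $h_e(b)$ over its edges $e$ and $b\in B_u$. It is \emph{trivial} if $|A_u|=1$ or $w_u=0$. Fix $b_u\in B_u$ and define
\begin{align*}
D_u&:=\conv B_u-\conv B_u+\{0\}\times[-w_u,w_u],\\
P_u&:=\conv B_u+GD_u .
\end{align*}
For an affine function $\lambda$, let $\osc_u\lambda:=\max_{k\in D_u}|\nabla\lambda^{\mathsf T}k|$.

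Two blocks $u,u'$ \emph{cross} if for all $a\in A_u$, $x\in P_u$, $a'\in A_{u'}$ and $x'\in P_{u'}$ we have
\begin{equation}
\label{cross}
(1-s)a+sx=(1-s')a'+s'x'
\end{equation}
for some $s,s'\in(0,1)$ with $1/4\leq s'/s\leq4$. Sub-blocks of crossing blocks cross. A \emph{crossing family} is a set of pairwise crossing blocks.

Fix $(y,\xi)\in\cF(\cX)$. Among the functions $f_a$ with $a\in A_u$, let $g_u$ be one that is largest at $b_u$. Define the nonnegative numbers
\begin{align*}
d_u(a)&:=g_u(b_u)-f_a(b_u),\\
\sigma_u&:=\min_{b\in B_u}\big(y_b-g_u(b)\big),\\
M_u&:=\max_{a\in A_u}\big(\osc_u(f_a-g_u)-d_u(a)/6\big).
\end{align*}
Then, on $b_u+3D_u$,
\begin{equation}
\label{sandwich}
-3M_u-\tfrac32d_u(a)\leq f_a-g_u\leq3M_u-\tfrac12d_u(a).
\end{equation}
If $\sigma_u$ is much larger than $M_u$, a single affine function separates all the $f_a$ from all the $y_b$. The next lemma shows that this happens for all but one block of a crossing family.

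\begin{lem}
\label{screen}
If $u$ and $u'$ cross, then
$$M_u\leq20\max(\sigma_u,\sigma_{u'})/G.$$
\end{lem}
\proof
Let $L:=g_{u'}=f_{a'}$, and let $b'$ attain $\sigma_{u'}$. The convex function $\max_{a\in\cX}f_a-L$ equals $0$ at $a'$ and $\sigma_{u'}$ at $b'$. So it is at most $s'\sigma_{u'}$ at $(1-s')a'+s'b'$. For $a\in A_u$ we have $(f_a-L)(a)\geq0$. Hence \eqref{cross} gives $f_a-L\leq4\sigma_{u'}$ on $P_u$.

Put $E:=4\sigma_{u'}-(g_u-L)(b_u)$. Since $b_u+GD_u\subset P_u$, we get $\osc_u(f_a-L)\leq(E+d_u(a))/G$. Therefore
$$\osc_u(f_a-g_u)\leq(2E+d_u(a))/G .$$
Finally, $y_b\geq L(b)$ gives $\sigma_u\geq E-4\sigma_{u'}-E/G$, so that $E\leq2\sigma_u+8\sigma_{u'}$.
\endproof

\begin{lem}
\label{thin}
For $a\in A_u$,
$$\osc_u(f_a-g_u)\leq4\varepsilon d_u(a)+3w_u|\partial_v(f_a-g_u)|.$$
In particular, $M_u=0$ for every trivial block.
\end{lem}
\proof
Write $g_u=f_{a^*}$. The function $\lambda:=f_a-g_u$ is nonnegative at $a$ and nonpositive at $a^*$, so it vanishes at some $z\in[a,a^*]$. The slope of the line $zb_u$ lies between those of $ab_u$ and $a^*b_u$. Hence this line passes within vertical distance $w_u$ of each $b\in B_u$. Moving along the line and then vertically gives
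$$|\lambda(b)-\lambda(b_u)|\leq2\varepsilon d_u(a)+w_u|\partial_v\lambda|,$$
and the claim follows from the definition of $D_u$.
\endproof

\subsection{Decomposition into Crossing Families}
This subsection involves only the design. Let $r$ be a power of two that is sufficiently large in terms of $\delta$, with $r=\cO(N)$. Put
$$j_0:=\lceil1/\gamma\rceil,\qquad j_1:=\lceil(j_0+4)/\gamma\rceil .$$
Fix a nontrivial block $(A,B)$ of size at most $m_0$ and width $w$. Set $m_j:=m_0r^{-j}$, and assume $m_{j_1}\geq16$. When we count points in a region, we count points of $A\cup B$.

For $j_0\leq j<j_1$, the net theorem of Haussler and Welzl~\cite{HW} gives a set $Z_j\subset A\cup B$ of size $\tO(r^{j+1})$ with the following property. It meets every intersection of at most six open or closed half-planes that contains at least $m_{j+1}/8$ points.

We add $\cO(r^{j_0})$ auxiliary points to $Z_{j_0}$. Let $w'>0$ be the maximum of $h_e(a)$ over the edges $e$ and $a\in A$. On the vertical line through a rightmost point of $A$, place points with spacing $w'r^{-j_0}$, out to distance $2w'$ from that point. Do the same at a leftmost point of $B$, with $w$ in place of $w'$. There are at most $N^2$ edges, so we can shift each progression by less than its spacing to make its distance from every edge moderate.

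For an edge $e=(a,b)$ and a point $p$, write $d_A:=t_p-t_a$ and $d_B:=t_b-t_p$. We call $e$ \emph{$j$-pivoted} if there are $p\in Z_j$ and a power of two $\psi$, with $d_A,d_B,\psi$ moderate, such that:
\begin{enumerate}
\item the slopes of $pa$ and $pb$ differ by at most $\psi$;
\item $\psi d_B\leq C_0wr^{-j}$;
\item at most $m_j$ points $x$ have $t_x$ in $[t_a,t_p-d_A/2]$ or $[t_p+d_B/2,t_b]$, and the slope of $px$ within $2\psi$ of that of $pb$.
\end{enumerate}
Here $C_0$ is a large absolute constant.

We will use the following \emph{pivot test}. Suppose that
\begin{equation}
\label{test}
h_e(p)\leq\frac{\phi\min(d_A,d_B)}{100},\qquad\phi d_B\leq2C_0wr^{-j},
\end{equation}
and that at most $m_j$ points satisfy $t_a\leq t\leq t_b$, $t\neq t_p$ and $h_e\leq\phi|t-t_p|/4$. Then 1)--3) hold with $\psi\in[\phi/50,\phi/25)$. Indeed, the slopes of $pa$ and $pb$ are within $\phi/100$ of the slope of $e$, and each point counted in 3) has $h_e\leq0.11\,\phi|t-t_p|$.

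\begin{lem}
\label{pivot}
The $j$-pivoted edges are covered by $\tO(r^{j+1})$ crossing families. Each has $\cO(r^j)$ blocks, of size at most $m_j$ and width $\cO(wr^{-j})$.
\end{lem}
\proof
For each edge fix $p$, and take $\psi$ as large as possible. Group the edges by $p$, by $\psi$, by $d_A$ and $d_B$ rounded to powers of $1+\varepsilon$, and by $i:=\lfloor\mathrm{slope}(pb)/\psi\rfloor$. The endpoints of a group form a block. Condition 3), applied to its edges with the largest $d_A$ and the largest $d_B$, bounds its size by $m_j$. Its width is at most $C\psi d_B$.

A family consists of the groups that agree in all labels except $i$, and agree in $i$ modulo a sufficiently large multiple of $G$. There are $\tO(r^{j+1})$ families.

Let $u$ have index $i$, and let $a\in A_u$ and $x\in P_u$. Then $|t_x-t_p-d_B|\leq d_B/10$, and the slope of $px$ is within $CG\psi$ of $i\psi$. So the line $ax$ has slope within $CG\psi$ of $i\psi$, and it passes within $CG\psi\min(d_A,d_B)$ of $p$. Two such lines from different blocks of a family therefore meet where $|t-t_p|\leq\min(d_A,d_B)/10$. This gives \eqref{cross}.

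It remains to count the indices in a family. By maximality, 2) or 3) fails for $2\psi$. If 3) fails, more than $m_j$ points are seen from $p$ with slope within $5\psi$ of $i\psi$. This is possible for only $\cO(r^j)$ indices. Suppose instead that 2) fails for some edge $e$ of the family. All of $B$ is within $w$ of the line of $e$, and $p$ is within $\psi d_B$ of it. So all slopes $pb$ in the family are within $C(w/d_B+\psi)\leq Cr^j\psi$ of the slope of $e$.
\endproof

The other edges are organized into nodes. Let $T_e(\alpha,\beta)$ be the trapezoid whose vertical sides are centered at $a$ and $b$ and have half-lengths $\alpha$ and $\beta$. Let $\eta>0$ be a small absolute constant. A \emph{$j$-node} is a set of edges, with a reference edge $e_0=(a_0,b_0)$ and moderate numbers $\alpha$ and $\beta\leq C_0wr^{-j}$, such that each of its edges $e=(a,b)$ satisfies
\begin{align}
\label{node}
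|t_a-t_{a_0}|&\leq\eta\alpha/(r\beta),& h_{e_0}(a)&\leq\eta\alpha,\\
|t_b-t_{b_0}|&\leq\eta\beta/(r\alpha),& h_{e_0}(b)&\leq\eta\beta,\nonumber
\end{align}
and $T_e(2\alpha,2\beta)$ contains at most $m_j$ points.

The endpoints of a node form a block of width at most $C\beta$. Its size is at most $m_j$, because the trapezoid of an edge with the smallest $t_a$ contains all left endpoints, and similarly on the right.

\begin{lem}
\label{start}
Apart from $j_0$-pivoted edges, all edges are covered by $\tO(r^{2j_0+2})$ trivial blocks and $\tO(r^{2j_0+4})$ $j_0$-nodes.
\end{lem}
\proof
Trivial blocks cover the edges with an endpoint in $Z_{j_0}$ and the edges on a line through two points of $Z_{j_0}$. For any other edge $e$, consider only points of $Z_{j_0}$ with $t_a\leq t\leq t_b$. Let $p$ minimize $h_e$ among them, and put $h:=h_e(p)$. Let $p'$ attain
$$\phi:=\min_{t_{p'}\neq t_p}h_e(p')/|t_{p'}-t_p| .$$
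Then $\phi>0$ and $\phi\geq h/2$. Put $\omega(t):=(h+\phi|t-t_p|)/2$. The region $\{t_a\leq t\leq t_b,\ h_e<\omega\}$ misses $Z_{j_0}$ and is a union of two trapezoids. So it contains at most $m_{j_0}$ points.

The auxiliary points give $\phi\leq C(w+w')r^{-j_0}$. They also give $\omega\leq wr^{-j_0}$ at the leftmost abscissa of $B$. Let $\tau$ be the horizontal extent of $B$. Every edge line passes within $w$ of a leftmost and a rightmost point of $B$, which implies $\tau w'\leq Cw$. Hence
\begin{equation}
\label{cap}
\omega(t_b)\leq Cwr^{-j_0}.
\end{equation}
The number $\phi$ is moderate, and $h$ is zero or moderate. If $h\leq\phi\min(d_A,d_B)/100$, then $d_A$ and $d_B$ are moderate; for $h=0$ this follows from the separation of design points. The pivot test then applies.

Otherwise suppose that $d_A\leq d_B$; the other case is symmetric. Round $h$ and $\phi$ to powers of two, and let $\alpha$ and $\beta$ be the same small absolute multiple of the two rounded values. Since $\phi d_A<100h$, the trapezoid $T_e(2\alpha,2\beta)$ lies in the region above. In both cases the bound on $\beta$ follows from \eqref{cap}.

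Fix $p,p',\alpha,\beta$. The slope of $e$ is within $2\phi\leq C\beta$ of that of $pp'$. So $a$ lies in a fixed parallelogram along $pp'$ of length $C\alpha/\beta$ and height $C\alpha$. Likewise, $b$ lies in one of length $\varepsilon\leq C\beta/\alpha$ and height $C\beta$. Cut each into $\cO(r)$ pieces by length and $\cO(1)$ pieces by height. The edges joining two given pieces satisfy \eqref{node}.
\endproof

\begin{lem}
\label{refine}
Let $j_0\leq j<j_1$. Apart from $j$-pivoted edges, a $j$-node is covered by $\tO(r)$ crossing families, each consisting of $\cO(r)$ $(j+1)$-nodes.
\end{lem}
\proof
Write the reference line as $v=e_0(t)$. Put $\lambda:=(t-t_{a_0})/(t_{b_0}-t_{a_0})$ and $\ell:=\alpha(1-\lambda)+\beta\lambda$, and apply the projective map
$$(t,v)\mapsto\big(\beta\lambda/\ell,\ (v-e_0(t))/\ell\big).$$
By \eqref{node} and the choice of $\varepsilon$ and $r$, the ratio $\ell/\alpha$ lies in $[0.9,1.1]$ at the left endpoints. So does $\ell/\beta$ on the set $P_u$ of the node. The map preserves vertical lines and ratios along them.

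We work in the new coordinates. The endpoints are within $2\eta/r$ horizontally and $2\eta$ vertically of $(0,0)$ or $(1,0)$. Edges have slope at most $C\eta$ in absolute value. Each $T_e(1,1)$ contains at most $m_j$ points.

Let $c:=1/100$ and $\Diamond_e:=T_e(c,0)\cap T_e(0,c)$. Suppose that $\Diamond_e$ contains more than $m_{j+1}/4$ points. Then it contains a design point $p\in Z_j$ other than $a$ and $b$. In the original coordinates $T_e(1,1)$ is a trapezoid $T_e(\alpha_e,\beta_e)$, and the pivot test applies with $\phi=\min(\alpha_e/d_A,\beta_e/d_B)$. Moderateness follows as in Lemma~\ref{start}. We may therefore assume that each $\Diamond_e$ contains at most $m_{j+1}/4$ points.

Let $\alpha'\leq1/r$ be the largest power of two such that the left half of $T_e(\alpha',c/2)$ contains at most $m_{j+1}/2$ points. The part of this half outside $\Diamond_e$ lies within distance $C\alpha'$ of $a$. Distances between design points remain moderate under the map, so $\alpha'$ exists and is moderate. Define $\beta'$ symmetrically. Then $T_e(\alpha',\beta')$ contains at most $m_{j+1}$ points.

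There are $\tO(1)$ pairs $(\alpha',\beta')$. Fix one, and let $A^*$ be the set of left endpoints of the corresponding edges. Take a grid of squares of side $\eta\alpha'/100$. We claim that $A^*$ meets $\cO(r)$ squares, and that
\begin{equation}
\label{graph}
|t_a-t_{a'}|\leq C(\alpha'+|v_a-v_{a'}|),\quad a,a'\in A^*,
\end{equation}
with $C$ independent of $\eta$.

Both claims are immediate if $\alpha'=1/r$. Otherwise, by maximality, each $a\in A^*$ has more than $m_{j+1}/4$ points with $t\geq t_a$ within distance $C\alpha'$. All these points lie in $T_e(1,1)$ for an edge $e$ with the smallest $t_a$, so there are at most $m_j$ of them. This proves the first claim. If \eqref{graph} failed with $t_a<t_{a'}$, the points just found near $a'$ would all lie in $\Diamond_e$ for an edge $e$ starting at $a$. This contradicts our assumption on $\Diamond_e$.

By \eqref{graph}, a horizontal strip of height $\alpha'$ meets only boundedly many occupied squares. Number the occupied squares from bottom to top. Do the same on the right, using $\beta'$. The edges joining left square $i$ to right square $i'$ form a $(j+1)$-node with parameters $\alpha\alpha'/4$ and $\beta\beta'/4$. The horizontal conditions in \eqref{node} hold because $\alpha',\beta'\leq1/r$.

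Form a family by fixing $i+i'$, and fixing $i$ modulo a sufficiently large multiple of $G$. This gives $\cO(r)$ families of $\cO(r)$ nodes.

It remains to verify \eqref{cross}. In the original coordinates, a new node $u$ has width at most $C\beta\beta'$. Its right endpoints are within $C\beta\beta'$ of the preimage of a horizontal line. Since $\ell/\beta\in[0.9,1.1]$ on $P_u$, the image of $P_u$ is within $CG\beta'$ of the right square.

Take segments $[a,x]$ and $[a',x']$ from two nodes of a family. Then $v_{a'}-v_a$ and $v_{x'}-v_x$ have opposite signs. By \eqref{graph}, its analogue on the right, and the spacing of the squares, the horizontal distance at either end is at most $C$ times the vertical one. Both lines have slope at most $C\eta$ in absolute value. So their vertical gap equals $(1\pm C\eta)(v_{a'}-v_a)$ at both $t_a$ and $t_{a'}$. Similarly, it equals $(1\pm C\eta)(v_{x'}-v_x)$ at both $t_x$ and $t_{x'}$.

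Thus the segments cross, and $s/(1-s)$ and $s'/(1-s')$ agree within a factor $2$. Returning to the original coordinates changes their quotient by a factor of at most $(1.1/0.9)^2$. Hence $1/4\leq s'/s\leq4$.
\endproof

\begin{figure}[htb]
\begin{framed}
{\small
\textbf{Algorithm SPLIT} $(A,B,m_0)$
\begin{enumerate}
\item Form trivial blocks and $j_0$-nodes by Lemma~\ref{start}.
\item For $j=j_0,\ldots,j_1-1$, refine all $j$-nodes by Lemma~\ref{refine}, and output the families of Lemma~\ref{pivot} with exponent $j$.
\item Output the families of $j_1$-nodes with exponent $j_1$.
\end{enumerate}}
\end{framed}
\caption{One Stage of the Decomposition}
\label{fig:split}
\end{figure}

Put $J:=\lceil j_1/\gamma\rceil$, $q:=r^J$ and $K:=\lfloor q/84\rfloor$.

\begin{thm}
\label{decomp}
Let $m\geq q^3$. The edges of a block of size at most $m$ and width $w$ are covered by $\tO(q^3)$ trivial sub-blocks and $\tO(q^{1+4\gamma})$ crossing families. Each family consists of at most $K$ sub-blocks of size at most $m/q$ and width at most $w/q$.
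\end{thm}
\proof
Coverings can be composed. Suppose that each member of a crossing family is covered by $F$ crossing families. The union of the $i$-th families of all members is again a crossing family, so $F$ families cover everything.

Apply this observation to the refinements in Fig.~\ref{fig:split}. It gives $\tO(r^{j_1+j_0+4})$ families with exponent $j_1$. By the choice of $j_0$ and $j_1$, SPLIT thus outputs $\tO(r^{(1+\gamma)j})$ families with each exponent $j\in[j_0,j_1]$. Each has $\cO(r^j)$ blocks, of size at most $m_0r^{-j}$ and width $\cO(wr^{-j})$.

Start with $m_0=m$. Apply SPLIT repeatedly and compose, setting trivial blocks aside. Stop a family as soon as its total exponent $j$ exceeds $J$. There are at most $J+1$ rounds, and $rq\leq r^j\leq q^{1+\gamma}$. The sizes are then at most $m/q$. The widths are $\cO(w/(rq))$, hence at most $w/q$ for large $r$.

We obtain $\tO(q^{(1+\gamma)^2})$ families of $\cO(q^{1+\gamma})$ blocks. Cut each into groups of at most $K$ blocks. There are $\tO(q^{2+4\gamma})$ calls to SPLIT, and each produces $\tO(q^{2\gamma})$ trivial blocks in its first step.
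\endproof

\subsection{Sharing the Coefficients}
Let $S=\tO(q^{1+4\gamma})$, with $S\geq q$, bound the number of families in Theorem~\ref{decomp}.

For a block $u$, choose $k_1,k_2\in D_u$ maximizing $|\det(k_1,k_2)|$. If $D_u$ is a segment or a point, let $k_1$ be an endpoint and $k_2=0$. Put
$$Q_u:=b_u+[-1,1]k_1+[-1,1]k_2 .$$
Then $b_u+D_u\subset Q_u\subset b_u+2D_u$. Moreover, $Q_{u'}\subset b_u+3D_u$ for every sub-block $u'$.

We encode an affine function $\lambda$ on the affine hull of $Q_u$ by the triple $(\lambda(b_u),\nabla\lambda^{\mathsf T}k_1,\nabla\lambda^{\mathsf T}k_2)$. Entries belonging to a zero vector $k_i$ are ignored in decoding. Each value of $\lambda$ is a linear form in this \emph{code}. The form has $\ell_1$-norm at most $3$ on $Q_u$, and at most $7$ on $b_u+3D_u$.

The \emph{truncation} of $(y,\xi)\in\cF(\cX)$ on $u$ is
\begin{align*}
\tilde f_a&:=\begin{cases}f_a-g_u,& d_u(a)\leq126M_u,\\ -60M_u,&\hbox{otherwise,}\end{cases}\\
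\tilde y_b&:=\min\{y_b-g_u(b),\ 60M_u\}.
\end{align*}
Its codes and values are bounded by $200M_u$. By \eqref{sandwich},
\begin{equation}
\label{trunc}
f_a-g_u\leq\tilde f_a\ \hbox{ on }Q_u,\qquad\tilde y_b\leq y_b-g_u(b).
\end{equation}

A \emph{template of level $k$} is a polyhedral cone $\cT_k$ of vectors $(z,x_1,\ldots,x_S)$, possibly described with further variables. The cone is the \emph{same for all blocks}. The vector $z$ includes $q^{k+2}$ codes and $q^{k+2}$ numbers. A block $u$ of size at most $q^{k+2}$ numbers its points, and reads these entries as functions $\hat f_a$ and values $\hat y_b$.

Each such block also has its own matrices $W_{u,0},\ldots,W_{u,S}$, with $\ell_\infty$ operator norm at most $1$. Let $\res_u$ be the maximum of $0$ and all entries of $W_{u,0}z$ and $W_{u,i}x_i$, $1\leq i\leq S$. We require two properties.

\smallskip
\noindent\textbf{(a)} On $\cT_k$, every edge of $u$ satisfies $\hat f_a(b)-\hat y_b\leq\Gamma_k\res_u$.

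\noindent\textbf{(b)} Every truncation on $u$ is read from some point of $\cT_k$ with $\res_u=0$, $\norm{z}\leq200M_u$ and $K\norm{x_i}\leq200M_u$ for all $i$.
\smallskip

We pad the vectors and matrices so that $W_{u,0}$ is square of order $\nu_k$, and the other matrices are square of order $\rho_k$.

A family $u_1,\ldots,u_K$ has $KS$ matrices of order $\rho_k$. We now store them in a matrix of order only $S^{1+o(1)}\rho_k$. By Behrend's theorem~\cite{Beh}, there are distinct positive integers $\zeta_1,\ldots,\zeta_S=\cO(S^{1+\gamma})$ with no nontrivial three-term arithmetic progression. Following~\cite{RS}, consider the bipartite graph with edges
$$(\kappa+\zeta_i,\ \kappa+2\zeta_i),\qquad1\leq\kappa\leq K,\quad1\leq i\leq S .$$
Each side is contained in $\{1,\ldots,V\}$ for some $S\leq V=\tO(q^{1+6\gamma})$. The edges are distinct, and all degrees are at most $K$.

For fixed $\kappa$ the edges form an \emph{induced} matching. Indeed, if $(\kappa+\zeta_i,\kappa+2\zeta_{i'})$ is an edge, then $2\zeta_{i'}-\zeta_i$ is one of the $\zeta$'s, which forces $i=i'$.

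Let $\mathbf W$ be the $V\times V$ block matrix with $W_{u_\kappa,i}/K$ in position $(\kappa+\zeta_i,\kappa+2\zeta_i)$ and zeros elsewhere. Missing members of a smaller family contribute zero matrices. Then $\norm{\mathbf W}\leq1$. Let $\Phi_\kappa(x)$ be the block vector with $Kx_i$ in position $\kappa+2\zeta_i$ and zeros elsewhere. Because the matchings are induced,
\begin{equation}
\label{induced}
\big(\mathbf W\Phi_\kappa(x)\big)_{\kappa+\zeta_i}=W_{u_\kappa,i}\,x_i .
\end{equation}

Introduce variables $U\in\reals^{V\rho_k}$, $\vartheta\in\reals^V$ and $\pi\in\reals^K$. Impose, for all $\kappa$ and $i$,
\begin{equation}
\label{free}
\norm{U-\Phi_\kappa(x)}\leq\pi_\kappa,\qquad\vartheta_{\kappa+\zeta_i}\leq\pi_\kappa .
\end{equation}
These constraints do not depend on the blocks. The blocks enter only through the inequalities
\begin{equation}
\label{packed}
(\mathbf WU)_l\leq\vartheta_l\mathbf 1,\qquad W_{u_\kappa,0}z\leq\pi_\kappa\mathbf 1,
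\end{equation}
for all $l$ and $\kappa$. After division by $2$ we write them as $W'x'\leq0$, where $x':=(z,\pi,U,\vartheta)$ and $\norm{W'}\leq1$.

\begin{lem}
\label{merge}
(i) If \eqref{free} holds and $W'x'\leq\epsilon\mathbf 1$ with $\epsilon\geq0$, then $\res_{u_\kappa}\leq2\pi_\kappa+2\epsilon$ for every $\kappa$.

(ii) Suppose that $\res_{u_\kappa}=0$, $\norm z\leq\Lambda$ and $K\norm{x_i}\leq\Lambda$ for all $i$. Then \eqref{free} and \eqref{packed} can be satisfied with $\pi_\kappa=0$ and $\norm{x'}\leq2\Lambda$.
\end{lem}
\proof
(i) By \eqref{induced} and \eqref{free}, the entries of $W_{u_\kappa,i}x_i$ exceed those of $(\mathbf WU)_{\kappa+\zeta_i}$ by at most $\pi_\kappa$. The latter are at most $\pi_\kappa+2\epsilon$, as are the entries of $W_{u_\kappa,0}z$.

(ii) Take $U=\Phi_\kappa(x)$, and $\pi_{\kappa'}=2\Lambda$ for $\kappa'\neq\kappa$. Let $\vartheta_l=0$ if $l=\kappa+\zeta_i$ for some $i$, and $\vartheta_l=\Lambda$ otherwise.
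\endproof

Thus one block is represented exactly, and every other block incurs an error controlled by $\pi$. Lemma~\ref{screen} provides the slack that absorbs this error.

\begin{lem}
\label{template}
For $0\leq k\leq H$ there is a template of level $k$. Its description together with the inequalities $\res_u\leq0$ has size $\tO(q^{10}V^k)$.
\end{lem}
\proof
For $k=0$, take the whole space, $\rho_0=0$, and the rows $(\hat f_a(b)-\hat y_b)/4$ for $W_{u,0}$.

\emph{Construction.} To build $\cT_{k+1}$, take $S$ copies of $\cT_k$, each with its own variables and constraints \eqref{free}. The new $x_i$ is the vector $x'$ of copy $i$. The new $z$ consists of the following entries:
\begin{itemize}
\item $q^{k+3}$ codes and $q^{k+3}$ values, read as $\hat f$ and $\hat y$;
\item the codes $\hat f^i$, values $\hat y^i$ and vector $\pi^i$ of each copy $i$;
\item one code $\varphi$ for each of the $SK$ possible family members and each of the $\tO(q^3)$ possible trivial sub-blocks.
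\end{itemize}
This cone does not depend on any block.

Given $u$ of size at most $q^{k+3}$, apply Theorem~\ref{decomp}. Let $W_{u,i}$ be the matrix $W'$ of the $i$-th family. For each member $u'$ of that family, include in $W_{u,0}$ the inequalities
\begin{align}
\label{link1}
&\hat f_a\leq\hat f^i_a+\varphi_{u'}\quad\hbox{at the vertices of }Q_{u'},\\
\label{link2}
&\varphi_{u'}(b)+\hat y^i_b+2\Gamma_k\pi^i_{u'}\leq\hat y_b,
\end{align}
for $a\in A_{u'}$ and $b\in B_{u'}$. Here $\hat f^i$, $\hat y^i$ and $\varphi_{u'}$ are read by $u'$. For a trivial sub-block use the same inequalities without the terms indexed by $i$. Dividing all rows by $6\Gamma_k$ gives $\norm{W_{u,0}}\leq1$.

\emph{Property (a).} Take an edge of a member $u'$ of family $i$. By induction and Lemma~\ref{merge}(i),
$$\hat f^i_a(b)-\hat y^i_b\leq2\Gamma_k(\pi^i_{u'}+\res_u).$$
Each of \eqref{link1} and \eqref{link2} is violated by at most $6\Gamma_k\res_u$, and $b\in Q_{u'}$. Adding gives $\hat f_a(b)-\hat y_b\leq14\Gamma_k\res_u$. For a trivial sub-block only \eqref{link1} and \eqref{link2} are needed.

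\emph{Property (b).} Subtract $g_u$ from all the data, and write $M:=M_u$. If $M=0$, the zero vector works. Assume $M>0$.

Call a sub-block $u'$ \emph{low} if $f_a\leq-M$ on $Q_{u'}$ for all $a\in A_{u'}$. Otherwise call it \emph{high}. In a high sub-block, \eqref{sandwich} gives some $a$ with $d_u(a)<8M$. Hence $g_{u'}(b_{u'})\geq-15M$. Writing $g_{u'}=f_{a^*}$ and using \eqref{sandwich} twice more, we get
\begin{equation}
\label{high}
d_u(a^*)\leq36M,\qquad-57M\leq g_{u'}\leq3M\ \hbox{ on }Q_{u'}.
\end{equation}
Evaluating \eqref{sandwich} at $b_{u'}$ also gives $d_u(a)\leq2d_{u'}(a)+36M$ for all $a\in A_{u'}$. Therefore
\begin{align*}
w_u|\partial_v(f_a-g_{u'})|&\leq\osc_uf_a+\osc_ug_{u'}\\
&\leq14M+d_{u'}(a)/3 .
\end{align*}
A family member has $w_{u'}\leq w_u/q$. So Lemma~\ref{thin} shows that every high family member satisfies
\begin{equation}
\label{decay}
M_{u'}\leq42M/q .
\end{equation}

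Fix family $i$, and let $u^*$ be a member with the smallest $\sigma$. If $u^*$ is low, put $M^*:=0$, set copy $i$ to zero, and take $\varphi_{u^*}=-M$. Then \eqref{link1} and \eqref{link2} hold for $u^*$, since $\tilde y\geq0$.

If $u^*$ is high, put $M^*:=M_{u^*}$. Fill copy $i$ with the truncation on $u^*$, using induction and Lemma~\ref{merge}(ii) with $\Lambda=200M^*$. Take $\varphi_{u^*}=g_{u^*}$. If $\tilde f_a=f_a$, then \eqref{link1} is \eqref{trunc} for $u^*$. If $\tilde f_a=-60M$, it follows from \eqref{high} and $|\hat f^i_a|\leq600M^*\leq M$. The left side of \eqref{link2} is at most $\min(y_b,3M+60M^*)\leq\tilde y_b$.

Now let $u'\neq u^*$ be another member, and put $\mu:=1000\Gamma_kM^*$. By \eqref{decay}, $\mu\leq M$ for large $q$. We claim that there is an affine function $g$ with
\begin{equation}
\label{margin}
\tilde f_a\leq g\ \hbox{ on }Q_{u'},\qquad g(b)+\mu\leq\tilde y_b,
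\end{equation}
for all $a\in A_{u'}$ and $b\in B_{u'}$.

If $u'$ is low, take $g=-M$. If it is high, take $g=g_{u'}+3M_{u'}$. The first inequality then follows from \eqref{sandwich} for $u'$ and from \eqref{high}. Lemma~\ref{screen} bounds both $M_{u'}$ and $M^*$ by $20\sigma_{u'}/G$. Thus $3M_{u'}+\mu\leq\sigma_{u'}$, and $g(b)+\mu\leq y_b$. Also $g(b)+\mu\leq60M$ by \eqref{high} and \eqref{decay}. This proves \eqref{margin}.

As read by $u'$, copy $i$ has $|\hat f^i_a|\leq600M^*$ on $Q_{u'}$, $|\hat y^i_b|\leq200M^*$ and $\pi^i_{u'}\leq400M^*$. Hence $\varphi_{u'}:=g+600M^*$ satisfies \eqref{link1} and \eqref{link2}. A trivial sub-block has $M_{u'}=0$, so the same choice of $g$ works for it with $\mu=0$. Unused entries are set to zero.

We now have $\res_u=0$. The bounds \eqref{high} and \eqref{decay} give $\norm z\leq200M$. Finally,
$$K\norm{x_i}\leq\frac q{84}\cdot400\cdot\frac{42M}q=200M .$$

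\emph{Size.} Let $R_k$ be the size of the description of $\cT_k$. We have $\nu_k=\tO(q^{k+5})$, and
\begin{align*}
\rho_{k+1}&=\cO(V\rho_k+V+K\nu_k),\\
R_{k+1}&\leq SR_k+\cO(SK\rho_{k+1}+\nu_{k+1}).
\end{align*}
Since $q\leq S\leq V$ and $k\leq H$, these give $\rho_k=\tO(q^6V^k)$ and $R_k+\nu_k+S\rho_k=\tO(q^{10}V^k)$.
\endproof

\subsection{The Formulation}
We can now prove the main result.

\begin{thm}
\label{main}
For every $\delta>0$ there is $C_\delta$ such that the following holds. For any $N$ distinct points $\cX\subset\reals^2$, not all on a line, with spread $\Delta$, the region $\cF(\cX)$ has a formulation of size at most
$$C_\delta\,N^{1+\delta}(\log2\Delta)^{C_\delta}.$$
Every formulation has at least $3N-3$ inequalities.
\end{thm}
\proof
Let $u$ be the block of one pair of cells, and let $m$ be its size. Choose $r$ so that $q=r^J$ satisfies $q^H\geq m$ and $q=\cO(m^{1/H})$. Introduce a point of $\cT_H$ with $\res_u=0$, and an affine function $\varphi$. For $a\in A_u$ and $b\in B_u$ impose
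$$f_a\leq\hat f_a+\varphi\ \hbox{ at the vertices of }Q_u,\qquad\varphi(b)+\hat y_b\leq y_b .$$
By property (a), these constraints imply $f_a(b)\leq y_b$ for every edge of $u$. By property (b) and \eqref{trunc}, every point of $\cF(\cX)$ extends to a solution, with $\varphi=g_u$.

The size is $\tO(q^{10}V^H)=\tO(m^{1+\delta/2})$. Each point occurs in $\tO(1)$ pairs of cells, so the total size is $\tO(N^{1+\delta/2})$. Powers of $\log N$ are absorbed by $N^{\delta/2}$.

For the lower bound, $\cF(\cX)$ has nonempty interior in $\reals^{3N}$, and its lineality space consists of the affine functions. Modulo lineality it therefore has dimension $3N-3$. A polyhedron with $R$ inequalities has dimension at most $R$ modulo lineality, and so do its projections.
\endproof

Since the whole region $\cF(\cX)$ is represented, any objective and any side constraints in $(y,\xi)$ can be added. This includes \eqref{original}, the Tikhonov regularized problem of~\cite{AW}, and monotone or Lipschitz variants.

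\begin{cor}
\label{cor}
For planar designs as in Theorem~\ref{main} with $\Delta\leq\exp(N^{o(1)})$, the smallest formulation has size $N^{1+o(1)}$. This applies:
\begin{enumerate}
\item to all such designs whose coordinates are rational numbers with $N^{o(1)}$ bits;
\item with probability $1-\cO(1/N)$, to i.i.d.\ samples from a fixed distribution on a square that gives each strip of width $s$ probability at most $c_1s^{c_2}$, for some $c_1,c_2>0$.
\end{enumerate}
In 2) the implied constants depend on the distribution. Bounded densities and the uniform distribution on a circle are examples.
\end{cor}
\proof
The first statement holds because $\delta$ is arbitrary. For coordinates with $L$ bits, all nonzero triangle areas lie between $2^{-CL}$ and $2^{CL}$.

If a triangle has area below $s^2$, then either its first two vertices are within distance $s$, or the third is within $2s$ of their line. In case 2) this has probability $\cO(s^{c_2})$. Take $s=N^{-4/c_2}$ and apply a union bound over triples.
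\endproof

\section{Conclusion}
We showed that the quadratic number of constraints in bivariate CR is a feature of the usual formulation. For every real design of spread $\exp(N^{o(1)})$, a linear system of size $N^{1+o(1)}$ describes the same feasible region, and hence gives the same estimator for all responses.

The result has three limitations. The constants and the power of $\log\Delta$ grow as $\delta$ decreases, and we have not removed the dependence on the spread. The packed matrices $\mathbf W$ are dense, so the theorem bounds the number of variables and multipliers, but not the number of nonzero coefficients or the time to solve the QP. Finally, the argument relies on crossing segments and is specific to two regressors.

\end{document}
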